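# Anomalous scaling of stationary stochastic third-grade fluids with smooth additive noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the third-grade fluid equations on the two-dimensional torus, with positive moduli satisfying $\alpha_1^2<32\nu\beta$. The noise is additive, smooth and homogeneous in space, and acts on every Fourier mode. For every invariant measure on $H^3$ and every $1\le p<\infty$, we identify the index $s_p$ such that the $p$-th moment of the $B^s_{p,p}$ norm is finite for $s<s_p$ and infinite for $s>s_p$. It is given by a formula involving only the velocity gradient along one fluid particle. We prove that $s_p$ is finite, is strictly larger than $3+\sqrt{32\nu\beta}/\alpha_1$, and tends to this number as $p\to\infty$. Hence the scaling exponents $ps_p$ are not proportional to $p$: the stationary flow is intermittent at every noise intensity. A separate one-mode example shows that an exponential $H^3$ estimate stated in recent work on optimal control is false.

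**Keywords:** Stochastic third-grade fluids; invariant measure; intermittency; structure functions; moment Lyapunov exponent.

**Mathematics Subject Classification:** 35R60, 76A05, 37L40, 60H15, 76F55.

## 1. Introduction

A Newtonian fluid damps a disturbance of wave number $N$ at the rate $\nu N^2$. In fluids of second and third grade the damping rate stays bounded as $N\to\infty$, so at small scales it competes on equal terms with stretching by the flow. This article determines the outcome of that competition under random stirring.

A thermodynamically compatible third-grade fluid has the stress tensor
$$-\pi I+\nu A+\alpha_1A_2+\alpha_2A^2+\beta|A|^2A,\qquad A=A(v)=\nabla v+\nabla v^T,$$
where $A_2$ is the second Rivlin–Ericksen tensor and $|\alpha_1+\alpha_2|\le\sqrt{24\nu\beta}$, see [8]. With $\Upsilon=I-\alpha_1\Delta$, the randomly forced equations on $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ are $\operatorname{div}v=0$ and
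$$d\Upsilon v+\Big\{-\nu\Delta v+v\cdot\nabla\Upsilon v+\sum_j(\Upsilon v)^j\nabla v^j-(\alpha_1+\alpha_2)\operatorname{div}A^2-\beta\operatorname{div}(|A|^2A)+\nabla\pi\Big\}dt=dW.\tag{1.1}$$
We assume throughout that
$$\nu,\alpha_1,\beta>0,\qquad \alpha_1^2<32\nu\beta .\tag{1.2}$$
When $\alpha_2\ge0$, the last inequality follows from the thermodynamic restriction.

Kinra and Cipriano [11, Theorem 3.2] base their optimal control theory for (1.1) on the estimate
$$\mathbb E\exp\Big(c\int_0^T\|v\|_{H^3}^2\,dt\Big)<\infty\qquad\text{for all }c>0.\tag{1.3}$$
They derive it from a bound on the nonlinear part of $v$ that is asserted to be uniform in time and in the sample. This suggests that the small scales of the fluid are as mildly distributed as those of the Gaussian force, and it leads to our question:

*Which moments of which derivatives of the velocity are finite in the statistically steady state?*

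For smooth, homogeneous noise acting on all modes, we compute for each $p\ge1$ the critical number of derivatives in $L^p(\Omega\times\mathbb T^2)$. The answer is far from Gaussian. The mean energy spectrum does not decay faster than every power, and the critical number depends on $p$. We also show that (1.3) fails in general. The main proof has three steps:

- i) We find a dissipative norm slightly stronger than $H^2$. It gives polynomial bounds in $H^3$, uniformly in time.
- ii) We show that high frequencies are multiplied by an explicit factor along each particle path, with upper and lower bounds in $L^p$.
- iii) We show that exponential growth of the moments of this factor does not depend on the initial state, so that the two bounds match.

Global well-posedness and regularity for the deterministic equations are due to Busuioc and Iftimie [4,5]. For the stochastic equations see [7,11]. Invariant measures have been constructed for the parabolic subclass $\alpha_1=0$ in [10,17]. For deterministic second-grade fluids, Paicu, Raugel and Rekalo [16] proved a finite gain of regularity on the attractor.

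The form of our exponents comes from physics. Chertkov [6] found anomalous scaling for a linearly damped passive scalar. Nam, Ott, Antonsen and Guzdar [15], Bernard [2], and Boffetta et al. [3] argued that vorticity in two-dimensional turbulence with drag behaves in the same way, with exponents determined by finite-time Lyapunov exponents. The closest rigorous work we know is the proof of Batchelor's law for passive scalars by Bedrossian, Blumenthal and Punshon-Smith [1]. We know of no earlier proof of such a formula for the velocity of a nonlinear fluid equation.

Step ii) is a form of the geometric optics used by Vishik [18]. Step iii) uses the moving frame of Komorowski, Peszat and Szarek [12], and adapts the coupling approach to Feynman–Kac semigroups of Jakšić, Nersesyan, Pillet and Shirikyan [9].

Section 2 fixes notation and states the results. Sections 3, 4 and 5 carry out the three steps, and Section 6 completes the proofs.

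## 2. Notations and auxiliary results

### 2.1. Function spaces

Periodic velocity fields are divergence-free and have mean zero. We write $\alpha=\alpha_1$ and $|\nabla|=(-\Delta)^{1/2}$. The $L^2$ product is $(\cdot,\cdot)$, and $P_J$ is the projection onto frequencies $|\xi|\le J$.

Fix a radial $\chi\in C_c^\infty(\{1/2<|\xi|<2\})$ with $\sum_{N\in2^{\mathbb Z}}\chi(\xi/N)=1$ for $\xi\ne0$. Put $\Delta_N=\chi(D/N)$ and
$$\|F\|_{(m)}^p=\|F\|_{B^m_{p,p}}^p=\sum_{N\ge1}N^{mp}\|\Delta_NF\|_p^p .$$
The positive constants $c,C$ may change from line to line.

### 2.2. Linear and nonlinear operators

Let $\omega=\operatorname{curl}v$, $q=\Upsilon\omega$ and $S(A)=|A|^2A$, where $|A|^2=\operatorname{Tr}(AA^T)$. For another field $w$ we write $\omega_w,q_w$. Note that $\|q\|_{(m)}\simeq\|v\|_{(m+3)}$.

In two dimensions $A^2=\frac12|A|^2I$, so $\operatorname{div}A^2$ is a gradient. After the Leray projection, (1.1) becomes
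$$d\Upsilon v+\mathcal N(v)\,dt=dW,\tag{2.1}$$
$$\operatorname{curl}\mathcal N(v)=-\nu\Delta\omega+v\cdot\nabla q-\beta\operatorname{curl}\operatorname{div}S(A).\tag{2.2}$$
Since $\Delta v=\nabla^\perp\omega$, every divergence-free field satisfies
$$v\cdot\nabla q=\Upsilon\operatorname{div}(v\omega)+2\alpha\,\partial_i\partial_j(\omega\,\partial_jv^i).\tag{2.3}$$
Integration by parts, (2.3) and Korn's inequality give
$$(\mathcal N(v),v)=\nu\|\nabla v\|_2^2+\tfrac\beta2\|A\|_4^4,\qquad|(\mathcal N(v),\varphi)|\le C(\|A\|_4+\|A\|_4^3)\|\varphi\|_{H^2}.\tag{2.4}$$

### 2.3. The noise

**Hypothesis (H).** With independent Brownian motions $B_{\mathbf k},B'_{\mathbf k}$,
$$W=\sum_{\mathbf k\in(\mathbb Z^2\setminus0)/\pm}c_{\mathbf k}\frac{\mathbf k^\perp}{|\mathbf k|}\big(B_{\mathbf k}\cos\mathbf k\cdot x+B'_{\mathbf k}\sin\mathbf k\cdot x\big),$$
where all $c_{\mathbf k}$ are positive and decay faster than every power of $|\mathbf k|$.

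Let $Z_j$ be the norm of $W-W(j)$ in $C^{1/3}([j,j+1];H^6)$. These variables are i.i.d., have Gaussian tails, and are arbitrarily small with positive probability.

On $[j,j+1]$, let $\overline W$ be the piecewise linear interpolation of $W$ with $\lceil Z_j\rceil$ equal steps. Put $z=\Upsilon^{-1}(W-\overline W)$ and $g=\partial_t\overline W$. Then $u=v-z$ equals $v$ at integer times and solves
$$\partial_t\Upsilon u+\mathcal N(u+z)=g .\tag{2.5}$$
On $[j,j+1]$ we have
$$h:=\|z\|_{H^6}^2+\|z\|_{H^6}^4+\|g\|_{H^6}^2\le h_j:=C(Z_j^2+Z_j^{10/3}).\tag{2.6}$$
The suprema over $[j,j+1]$ of all higher Sobolev norms of $z$ and $g$ have all moments.

### 2.4. Amplification along a particle

Given a solution $v$, a point $x$ and a unit vector $n$, define
$$\dot X_t=v(t,X_t),\quad X_0=x,\qquad L_t=\big(\partial_jv^i(t,X_t)\big)_{ij},\qquad\dot\xi_t=-L_t^T\xi_t,\quad\xi_0=n.\tag{2.7}$$
Write $\xi_t=M_tn$ and $A_t=L_t+L_t^T$. The *damping rate* and the *amplification factor of order* $m$ are
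$$d_t(\xi)=\frac1\alpha\Big(\nu+\beta|A_t|^2+4\beta\frac{(A_t\xi\cdot\xi^\perp)^2}{|\xi|^4}\Big),\qquad\Phi_t=\Phi_t^{(m)}(x,n)=|\xi_t|^m\exp\Big(-\int_0^td_r(\xi_r)\,dr\Big).\tag{2.8}$$

Put $\lambda_t=|A_t|/\sqrt8$, $\lambda_*=\sqrt{\nu/(8\beta)}$ and $m_*=\sqrt{32\nu\beta}/\alpha$. By (1.2), $m_*>1$. We have
$$\Big|\frac d{dt}\log|\xi_t|\Big|\le\lambda_t,\qquad d_t\ge\frac{\nu+\beta|A_t|^2}\alpha=m_*\lambda_t+\frac{8\beta}\alpha(\lambda_t-\lambda_*)^2 .\tag{2.9}$$
Hence $\Phi_t\le e^{-ct}$ if $|m|<m_*$. For every $m$ and $r\le t$,
$$\Phi_t/\Phi_r\le\exp\Big(C_m(t-r)-c\int_r^t|A_\tau|^2d\tau\Big).\tag{2.10}$$

The field $v(t,X_t+\cdot)$ seen from the particle solves the *frame equation*
$$d\Upsilon v+\mathcal N^\circ(v)\,dt=dW,\qquad\mathcal N^\circ(v)=\mathcal N(v)-v|_{x=0}\cdot\nabla\Upsilon v,\tag{2.11}$$
with the noise $\int_0^tdW(r,X_r+\cdot)$. This follows from the product rule for the Fourier coefficients. Under (H), Lévy's theorem shows that this noise has the law of $W$.

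### 2.5. Main results

For the solution starting from rest, with $x=0$ and $n=(1,0)$, define
$$m_p=\sup\Big\{m\ge0:\ \sup_{t\ge0}\ \mathbb E\Big[|\xi_t|^{mp}\exp\Big(-p\int_0^td_r(\xi_r)\,dr\Big)\Big]<\infty\Big\}.\tag{2.12}$$

**Theorem 2.1.** *Assume (1.2) and (H). Then (2.1) has an invariant probability measure on $H^3$. Let $\mu$ be any such measure, let $1\le p<\infty$, and put $s_p=3+m_p$. Then*
$$\int\|v\|_{B^s_{p,p}}^p\,d\mu<\infty\quad\text{if }s<s_p,\qquad\int\|v\|_{B^s_{p,p}}^p\,d\mu=\infty\quad\text{if }s>s_p .$$
*Equivalently, with $\zeta_p=ps_p$,*
$$\limsup_{N\to\infty}\frac1{\log N}\log\int\|\Delta_Nv\|_p^p\,d\mu=-\zeta_p .$$

**Theorem 2.2.** *Under the same assumptions,*
$$3+\frac{\sqrt{32\nu\beta}}{\alpha_1}<s_p<\infty\quad(1\le p<\infty),\qquad\lim_{p\to\infty}s_p=3+\frac{\sqrt{32\nu\beta}}{\alpha_1}.$$
*The function $p\mapsto\zeta_p$ is concave and is not proportional to $p$.*

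In particular, $\int\|v\|_{H^s}^2d\mu=\infty$ for $s>s_2$, however weak and smooth the noise is. By the Besov embeddings, $\|v\|_{C^s}$ has all moments under $\mu$ if $s<3+m_*$, and its high moments are infinite if $s>3+m_*$. We do not treat the endpoint $s=s_p$, degenerate noise, or the range $\alpha_1^2\ge32\nu\beta$.

**Proposition 2.3.** *Assume (1.2). Let $v_0=0$ and $W=B(t)(\cos x_2,0)$, where $B$ is a Brownian motion. Then the expectation in (1.3) is infinite for all $c,T>0$.*

This noise satisfies the hypotheses of [11]. In [11, §3.1.6], a parameter $\varepsilon_*$ that depends on the sample path is treated as deterministic. This does not affect pathwise well-posedness. We make no claim about the optimality conditions stated there.

## 3. Uniform estimates for the state equation

Everything in this section holds for both $\mathcal N$ and $\mathcal N^\circ$. The extra term in $\mathcal N^\circ$ obeys the bound in (2.4) and is orthogonal to $|\nabla|^sv$ for every $s$. Only Lemma 3.5 uses more about $W$ than its smoothness.

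### 3.1. A dissipative norm above $H^2$

We start with an estimate for square roots, in the spirit of Lions and Villani [13]. Let $\delta_ya=a(\cdot+y)-a$.

**Lemma 3.1.** *For smooth real $a$ on $\mathbb T^2$, uniformly in $1\le\sigma\le3/2$,*
$$\int_{\mathbb R^2}\|\delta_ya\|_4^4\,|y|^{-2-2\sigma}dy\le C\big\||\nabla|^\sigma(a^2)\big\|_2^2 .$$

*Proof.* Splitting $y$ into its two components reduces the claim to one dimension. Let $O(x,r)$ be the oscillation of $a$ on $[x-r,x+r]$. Let $e(x,r)$ be the uniform distance on that interval from $a^2$ to the affine functions. We claim that for $K\ge1$,
$$O(x,r)\le8\sqrt{e(x,Kr)}+12K^{-1}O(x,Kr).$$

Write $e,O$ for the values at $(x,Kr)$. Let $b=|a(x)|$, and let $l$ be the slope of a best affine approximation. Since $a^2\ge0$, we have $|l|Kr\le b^2+2e$. We also have $|l|Kr\le O(2b+O)+2e$. Together these give $|l|Kr\le3bO+2e$.

For $|x'-x|\le r$ it follows that $|a(x')^2-b^2|\le4e+3bO/K$, and hence $\big||a(x')|-b\big|\le2\sqrt e+3O/K$. By continuity, the oscillation of $a$ is at most twice that of $|a|$. This proves the claim.

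The finite quantity $\mathcal O=\iint O^4r^{-1-2\sigma}dx\,dr$ therefore satisfies
$$\mathcal O\le CK^{2\sigma}\iint e^2r^{-1-2\sigma}dx\,dr+CK^{2\sigma-4}\mathcal O .$$
For large $K$ the last term is absorbed. Taylor's formula for $Nr\le1$, and the one-dimensional Sobolev inequality for $Nr>1$, give
$$\|e(\cdot,r)\|_2\le C\sum_N\min\{(Nr)^2,(Nr)^{1/2}\}\|\Delta_N(a^2)\|_2 .$$
Young's convolution inequality finishes the proof. ∎

**Proposition 3.2.** *There is $\epsilon\in(0,1/4)$ such that, for smooth $v$,*
$$(\mathcal N(v),|\nabla|^{2+2\epsilon}v)\ge c\|v\|_{H^{2+\epsilon}}^2-C\|A\|_4^4 .\tag{3.1}$$

*Proof.* Put $\sigma=1+\epsilon$, $a=A_{11}+\mathrm iA_{12}$ and $\partial=\partial_1-\mathrm i\partial_2$. Then $|A|^2=2|a|^2$, and $|\partial|\nabla|^\epsilon a|=|\nabla|\nabla|^\epsilon\omega|$ pointwise. Define
$$E=\||\nabla|^\sigma\omega\|_2,\qquad G^2=\||\nabla|^\sigma(a^2)\|_2^2+\||\nabla|^\sigma(|a|^2)\|_2^2,$$
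$$B^4=\int\|\delta_ya\|_4^4|y|^{-2-2\sigma}dy\simeq\sum_NN^{2\sigma}\|\Delta_Na\|_4^4 .$$
Lemma 3.1, applied to $\operatorname{Re}a$ and $\operatorname{Im}a$, gives $B^2\le CG$. The constants below are independent of $\epsilon$.

**Step I. The cubic term.** It equals $2\beta\operatorname{Re}(|a|^2a,|\nabla|^{2\sigma}a)$. By Plancherel's theorem, with $\kappa_\sigma\simeq1$,
$$(F,|\nabla|^{2\sigma}F')=\kappa_\sigma\int\big[4(\delta_yF,\delta_yF')-(\delta_{2y}F,\delta_{2y}F')\big]|y|^{-2-2\sigma}dy .$$
We insert the identity
$$\operatorname{Re}\big[(|a|^2a-|b|^2b)\overline{(a-b)}\big]=\tfrac14|a^2-b^2|^2+\tfrac12(|a|^2-|b|^2)^2+\tfrac14|a-b|^4 .$$
Its last summand contributes $\frac14\kappa_\sigma(4-4^\sigma)B^4$. So the cubic term is at least $\frac\beta2G^2-C\epsilon B^4$.

**Step II. The transport term.** Its leading part is $-\alpha\mathcal T$, where $\mathcal T=(v\cdot\nabla\Delta\omega,|\nabla|^{2\epsilon}\omega)$. Let $\mathcal T_0=\frac12\int A\nabla|\nabla|^\epsilon\omega\cdot\nabla|\nabla|^\epsilon\omega$. We claim that
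$$|\mathcal T-(1-\epsilon)\mathcal T_0|\le C\epsilon B^2E,\qquad\big\|\partial|\nabla|^\epsilon(a^2)-2a\,\partial|\nabla|^\epsilon a\big\|_2\le C\epsilon B^2 .$$

The first expression is a trilinear form in $\omega$. After symmetrization in the last two variables, its symbol on $\xi_1+\xi_2+\xi_3=0$ is
$$-\frac{\xi_1^\perp\cdot\xi_2}{|\xi_1|^2}(|\xi_2||\xi_3|)^\sigma\big[\sinh((1-\epsilon)\tau)-(1-\epsilon)\sinh\tau\big],\qquad\tau=\log\frac{|\xi_2|}{|\xi_3|}.$$
The bracket is $O(\epsilon|\tau|^3)$ for $|\tau|\le1$ and $O(\epsilon|\tau|e^{|\tau|})$ otherwise. The second expression, paired with an $L^2$ function, has symbol $-\mathrm i\sum_j|\xi_j|^\epsilon\bar\xi_j$, where vectors are read as complex numbers.

Consider a dyadic block on which the smallest frequency has size $M$ and the other two have size $N$. The two symbols are bounded there by $C\epsilon(1+|\log(N/M)|)M$ times $N^{1+2\epsilon}$ and $N^\epsilon$ respectively. The same bounds hold for all derivatives in the smallest frequency divided by $M$ and one other frequency divided by $N$. So each block has an integrable kernel with these bounds.

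Apply Hölder's inequality with exponents $(4,4,2)$. The exponent $2$ goes on a high-frequency factor in the first form, and on the test function in the second. Each block then carries the factor $\epsilon(1+|\log(N/M)|)(M/N)^{1-\sigma/2}$, and summation proves the claim.

It follows that $|\mathcal T_0|\le\frac12\|a\,\partial|\nabla|^\epsilon a\|_2E\le\frac14(G+C\epsilon B^2)E$. The remaining transport term satisfies
$$|(v\cdot\nabla\omega,|\nabla|^{2\epsilon}\omega)|\le\|v\|_\infty\|\nabla\omega\|_2\||\nabla|^{2\epsilon}\omega\|_2\le C\|A\|_4EB .$$

**Step III.** The left side of (3.1) is thus at least
$$\nu E^2+\tfrac\beta2G^2-\tfrac\alpha4GE-C\epsilon(E^2+G^2)-C\|A\|_4EG^{1/2}.$$
The first three terms form a positive definite quadratic form exactly when $\alpha^2<32\nu\beta$. Take $\epsilon$ small and apply Young's inequality. ∎

We fix this $\epsilon$ from now on.

### 3.2. Global solutions and invariant measures

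**Lemma 3.3.** *Let $v,v'\in H^3$, $w=v'-v$ and $Y=1+\|v\|_{H^3}+\|v'\|_{H^3}$. Then*
$$(\mathcal N(v')-\mathcal N(v),-\Delta w)\ge c\|w\|_{H^2}^2-CY^8\|w\|_{H^1}^2,\tag{3.2}$$
$$(\mathcal N(v')-\mathcal N(v),w)\ge-C\|v\|_{H^{2+\epsilon}}(\|w\|_{H^1}+\|w\|_\infty)\|w\|_{H^1}.\tag{3.3}$$

*Proof.* For (3.2) it suffices to treat the linearization at each point of the segment from $v$ to $v'$. Let $A$ and $q$ refer to that point. We have $S'(A)\ge|A|^2$. Moreover, $\frac12|\nabla A(w)|^2-|\nabla\omega_w|^2$ is a multiple of the Jacobian of $(A_{11}(w),A_{12}(w))$, which can be integrated by parts. So the linearized form is at least
$$\int\Big(\nu+\beta|A|^2-\frac{\alpha|A|}{\sqrt8}\Big)|\nabla\omega_w|^2-C\int|A||\nabla A||\nabla w||\nabla^2w|-C\|q\|_2\|w\|_\infty\|w\|_{H^2}.$$
The first coefficient is bounded below by a positive constant, by (1.2). The other terms are at most $CY^2\|w\|_{H^1}^{1/2}\|w\|_{H^2}^{3/2}$. This gives (3.2).

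For (3.3), the viscous and cubic terms are monotone. With $w=\nabla^\perp\psi$, the transport term equals $(\omega_w,\Upsilon(v\cdot\nabla\psi))$. Expand it and use $(\omega_w,v\cdot\nabla\omega_w)=0$. The extra term of $\mathcal N^\circ$ is at most $C\|w\|_\infty\|v\|_{H^2}\|w\|_{H^1}$. ∎

For large constants $C_0,C_1$, define the translation-invariant functionals
$$\mathcal E(v)=(\Upsilon v,(|\nabla|^{2+2\epsilon}+C_0)v),\qquad\mathcal H=\|q\|_2^2+C_1(\mathcal E+\mathcal E^{1/\epsilon}),\qquad V=(1+\mathcal H)^{3\epsilon/10}.$$
At integer times we write $v_j=v(j)$ and $V_j=V(v_j)$.

**Proposition 3.4.** *For $v_0\in H^3$ there is a unique global solution that is locally bounded in $H^3$. It is adapted, continuous in $H^s$ for $s<3$, and defines a Markov process. For $j\le t\le j+1$,*
$$\mathcal E(u(t))\le e^{-c(t-j)}\mathcal E(v_j)+Ch_j,\qquad\mathcal H(u(t))\le e^{-c(t-j)}\mathcal H(v_j)+C(h_j+h_j^{1/\epsilon}).\tag{3.4}$$

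*Proof.* Consider the Galerkin approximations of (2.5). Test with $(|\nabla|^{2+2\epsilon}+C_0)u$ and write $u=v-z$. Then (2.4) and (3.1) give $\dot{\mathcal E}+c\mathcal E\le Ch$.

Next, $(v\cdot\nabla q,q)=0$ and $\Delta S(A):\Delta A\ge-C|\nabla A|^4$. Therefore
$$(\operatorname{curl}\mathcal N(v),q)\ge c\|q\|_2^2-C\|v\|_{H^{5/2}}^4\ge\tfrac c2\|q\|_2^2-C\|v\|_{H^{2+\epsilon}}^{2/\epsilon},$$
by interpolation between $H^{2+\epsilon}$ and $H^3$. Testing the curl of (2.5) with $q_u=q-q_z$ now gives
$$\frac d{dt}\|q_u\|_2^2+c\|q_u\|_2^2\le C(\mathcal E+h)+C(\mathcal E+h)^{1/\epsilon}.$$
Hence $\dot{\mathcal H}+c\mathcal H\le C(h+h^{1/\epsilon})$.

The Aubin–Lions lemma gives a solution satisfying (3.4) for $j=0$. Uniqueness follows from (3.2), and we restart at each integer time. Pathwise uniqueness gives adaptedness and the Markov property. ∎

The construction also works with an added force that is locally bounded in $H^6$ and a feedback $-\gamma\Upsilon P_Jv$, $\gamma\ge0$. We record three consequences of (3.4).

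*Lyapunov bound.* There is $\varrho\in(0,1)$ such that, also with an added force satisfying $\|f\|_{H^6}\le1$,
$$V_{j+1}\le\varrho V_j+C(1+Z_j),\tag{3.5}$$
$$\|v(t)\|_{H^{2+\epsilon}}\le C(V_j+Z_j)^{5/3},\qquad\|v(t)\|_{H^3}\le C(V_j+Z_j)^{5/(3\epsilon)}\qquad(j\le t\le j+1).\tag{3.6}$$

*Relaxation.* Given $R,\delta>0$, there are an integer $T$ and $c>0$ with the following property. If $V_0\le R$, then with probability at least $c$ we have $\|v\|_{H^3}\le C_R$ on $[0,T]$ and $\|v\|_{H^3}\le\delta$ on $[T-1,T]$. Indeed, it suffices that $Z_0,\dots,Z_{T-1}$ are small.

*Invariant measures.* By (3.2) and (3.6), the solution map is sequentially weakly continuous on $H^3$. By (3.5), solutions are bounded in probability. These two properties imply the existence of an invariant measure [14]. Iterating (3.5) shows that every invariant measure satisfies
$$\int e^{cV^2}d\mu<\infty .\tag{3.7}$$
In particular, the $H^3$ norm has a stretched-exponential moment.

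### 3.3. Two stability results

**Lemma 3.5 (tracking).** *Assume (H). Let $\bar v(t)$ be a bounded Lipschitz path of trigonometric polynomials of bounded degree, and let $\delta>0$. There are $\delta_1,C>0$ such that $\|v_0-\bar v(0)\|_{H^3}\le\delta_1$ implies*
$$\mathbb P\Big(\sup_{[0,t]}\|v-\bar v\|_{H^3}\le\delta\Big)\ge e^{-Ct}\qquad(t\ge1).$$

*Proof.* Add the force $f=\Upsilon\partial_t\bar v+\mathcal N(\bar v)-\gamma\Upsilon P_J(v-\bar v)$, switched off when $\|v-\bar v\|_2$ reaches $1$. Put $w=u-\bar v$ and test the curl of its Galerkin equation with $q_w$. The transport of $q_w$ drops out, and the leading cubic term is nonnegative because $S'(A(\bar v))\ge0$. While $\|q_w\|_2$ and $h$ are small, we obtain
$$\frac12\frac d{dt}\|q_w\|_2^2+\frac\nu\alpha\|q_w\|_2^2+\gamma\|P_Jq_w\|_2^2\le C\|q_w\|_2\big(\|w\|_{H^2}+\|q_w\|_2^2+(1+\gamma)h^{1/2}\big).$$
We have $\|w\|_{H^2}\le C\|P_Jq_w\|_2+CJ^{-1}\|q_w\|_2$, so the first term on the right is absorbed for large $J,\gamma$.

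The forced solution therefore stays within $\delta$ of $\bar v$ if $\delta_1$ and all $Z_j$ with $j<t$ are small enough. This has probability at least $e^{-Ct}$. The force is adapted and bounded, and takes values in a finite-dimensional space. Its Girsanov density and the inverse density thus have second moments at most $e^{Ct}$. The Cauchy–Schwarz inequality concludes the proof. ∎

With relaxation, Lemma 3.5 shows that under (H) every invariant measure charges every nonempty open subset of $H^3$.

**Lemma 3.6 (squeezing).** *There is $c_0>0$ such that for each $\kappa>0$ one can choose $J,\gamma$ with the following property. Let $v,v'$ be solutions with the same noise, where $v'$ has the added force $-\gamma\Upsilon P_Jw$ and $w=v'-v$. Suppose both obey (3.6) on $[j,t]\subset[j,j+1]$, with a number $U\ge1$ in place of $V_j+Z_j$. Then $e_2=(\Upsilon w,-\Delta w)$ satisfies*
$$e_2(t)\le e_2(j)\exp\big(-c_0(t-j)+\kappa U^2\big).$$

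*Proof.* Let $e_1=(\Upsilon w,w)\le e_2$. By Lemma 3.3, with $Q=CU^C$ and any $\vartheta\in(0,1/2)$,
$$\dot e_2\le-2c_0e_2+Qe_1-2\gamma(\Upsilon P_Jw,w),\qquad\dot e_1\le C_\vartheta U^{5/3}e_1^{1-\vartheta}e_2^\vartheta .$$
For small $\vartheta$, the sum $e=e_2+Qe_1$ satisfies $\dot e\le(1+CU^{5/3}Q^\vartheta)e\le CU^{7/4}e$. Hence $e_2(t)\le(1+Q)e^{CU^{7/4}}e_2(j)$, for any $J$ and $\gamma$. This proves the claim for $U\ge U_0(\kappa)$.

For $U\le U_0$, use $e_1\le(\Upsilon P_Jw,w)+J^{-2}e_2$, and choose $J,\gamma$ so large that $\dot e_2\le-c_0e_2$. ∎

## 4. Transport of high frequencies

This section is pathwise and concerns (2.1). Fix $1\le p<\infty$, $m>-1$ and an integer $T\ge1$. Write $q_0,q_T$ for the values of $q$ at times $0$ and $T$, and put
$$\Xi=\sup_{[0,T]}\big(1+\|v\|_{H^3}+\|z\|_{H^{m+8}}+\|g\|_{H^{m+8}}\big),\qquad I(x)=T+\int_0^T|A_r|^2dr .$$

A family of symbols $a_r(x,\xi)$, $0\le r\le t\le T$, is called *admissible* if
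$$a_r(x,M_r\xi)=a_0(x,\xi)\exp\int_0^rd_\tau(M_\tau\xi)\,d\tau,\tag{4.1}$$
and if for each $(r,x)$ there is $K\ge1$ such that $a_r(x,\cdot)$ is supported in $K^{-1}\le|\xi|\le K$ and $|\nabla_\xi^ia_r|\le C_{i,j}K^{-j}$ for all $i,j$.

Since $X_r$ preserves area, Minkowski's inequality gives, for every $j$,
$$\big\|[a_r(x,D/N)F](X_r(x))\big\|_{L^p_x}\le C_j\sum_M\min\{M/N,N/M\}^j\|\Delta_MF\|_p .\tag{4.2}$$

**Lemma 4.1.** *For an admissible family, let*
$$E_N(x)=[a_t(x,D/N)q_u(t)](X_t(x))-[a_0(x,D/N)q_0](x).$$
*Then, with a constant depending on $T$ and the $C_{i,j}$,*
$$\Big(\sum_NN^{mp}\|E_N\|_p^p\Big)^{1/p}\le C\,\Xi^3\Big(1+\sup_{[0,T]}\|q\|_{(m-1/2)}\Big).$$

*Proof.* Fix $x$ and put
$$\Theta(r,y)=q_u(r,X_r+y),\qquad\tilde v(y)=v(r,X_r+y)-v(r,X_r)-L_ry,$$
$$\tilde S=S(A_r+A(\tilde v))-S(A_r)-S'(A_r)A(\tilde v).$$
A plane wave with direction $n$ has $A(v)=\omega(n\otimes n^\perp+n^\perp\otimes n)$. It follows that
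$$\nu\Delta\omega+\beta\operatorname{curl}\operatorname{div}\big(S'(A_r)A(v)\big)=\alpha\,d_r(D)\Delta\omega=d_r(D)(\omega-q).$$
Hence $\partial_r\Theta+L_ry\cdot\nabla\Theta+d_r(D)\Theta=R_1+R_2$, where
$$R_1=-\tilde v\cdot\nabla q+\beta\operatorname{curl}\operatorname{div}\tilde S,\qquad R_2=d_r(D)(\omega-q_z)-(v(r,X_r)+L_ry)\cdot\nabla q_z+\operatorname{curl}g .$$
Relation (4.1) is the adjoint equation $\partial_ra-L_r^T\xi\cdot\nabla_\xi a=d_ra$. Therefore
$$E_N=\int_0^t[a_r(x,D/N)(R_1+R_2)](0)\,dr .$$
By (4.2), the contribution of $R_2$ is at most $C\Xi^2(\sup\|\omega\|_{(m)}+\Xi)$.

Apply (2.3) to $\tilde v$. It shows that $R_1$ consists of at most three derivatives of $\tilde v\operatorname{curl}\tilde v$, and of two derivatives of quadratic and cubic expressions in $\nabla\tilde v$. The quadratic ones have coefficients $O(\Xi)$. Move these derivatives onto the kernel of $a_r(x,D/N)$, whose $i$-th derivatives are bounded by $CK^{-j}N^{2+i}(1+N|y|)^{-j}$.

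Now insert $v=\sum_M\Delta_Mv$ and group the products by their highest frequency $M$.

- Groups with $M<cN/K$ vanish, by the support condition. For the other groups, $K^{-j}\le C\min\{1,M/N\}^j$.
- A factor $\nabla\tilde v$ of frequency $M$ has $L^p_x$ norm at most $2\|\nabla\Delta_Mv\|_p$.
- Each other factor $\nabla\tilde v$ is at most $C\Xi|y|^{1/2}$, because $H^3\subset C^{3/2}$.
- A factor $\tilde v$ obeys the same bounds multiplied by $|y|$.

At each time, the contribution of $R_1$ thus has $L^p_x$ norm at most
$$C\,\Xi^2N^{3/2}\sum_M\min\{1,M/N\}^j\|\nabla\Delta_Mv\|_p .$$
Since $m+3/2>0$, Young's inequality for sequences completes the proof. ∎

Let $\phi(\xi)=\int_0^Td_r(M_r\xi)\,dr$. Its derivatives can be exponentially large in $I$, but the next lemma loses only a power of $I$.

**Lemma 4.2.** *Let $\psi_1,\psi_2\in C_c^\infty(\mathbb R^2\setminus0)$, $\ell>0$ and $b(\xi)=\psi_1(\xi)\psi_2(M_T\xi/\ell)e^{\pm\phi(\xi)}$. Then $b=0$ unless $|\log\ell|\le CI$, and*
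$$\|\check b\|_{L^1}\le CI^2\sup_{\operatorname{supp}b}e^{\pm\phi}.$$

*Proof.* The first assertion follows from (2.9). The norm $\|\check b\|_1$ is submultiplicative and invariant under linear changes of variable. Each $M_r$ induces a homeomorphism of the circle, so $\phi$ has total variation at most $CI$ there. Its $C^2$ norm on the circle is at most $e^{CI}$.

Let $\phi_0=\sup_{\operatorname{supp}b}(\pm\phi)$. Let $F$ be a fixed smooth function with bounded derivatives of all orders, including order zero, that equals $e^t$ for $t\le0$. It suffices to prove $\|(\psi_1H)^\vee\|_1\le CI^2$ for $H=F(\pm\phi-\phi_0)$.

We may assume that $\psi_1$ is supported in a sector of angle less than $\pi$. In that sector, $H$ is a bounded constant plus a superposition of indicators of half-planes, of total mass at most $CI$. The inverse transform of $\psi_1$ times such an indicator is bounded by $C(1+|y_1|)^{-1}(1+|y_2|)^{-2}$ in rotated coordinates. So the region $|y|\le\rho$ contributes at most $CI\log(2+\rho)$.

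By Plancherel's theorem, the region $|y|>\rho$ contributes at most $C\rho^{-1}\|\psi_1H\|_{H^2}$. Take $\rho=e^{CI}$. ∎

To work with quantities known to be finite, we truncate the norm. Fix $m'\le m$ and $N_0\in[1,\infty]$. Let $\|\cdot\|_{\mathsf w}$ be the norm $\|\cdot\|_{(m)}$ with $N^m$ replaced by $\mathsf w(N)=N^m\min\{1,N_0/N\}^{m-m'}$. Put
$$\Psi(x)=\sup_{|n|=1}\big(\Phi_T^{(m)}+\Phi_T^{(m')}\big)(x,n),\qquad\mathcal R=1+\|q_0\|_{(m-1/2)}^p .$$

**Proposition 4.3.** *The following estimates hold uniformly in $N_0$. Only constants with subscripts depend on $T$ or $R$.*

*(a)* $\ \|q_T\|_{\mathsf w}^p\le e^{CT}\|q_0\|_{\mathsf w}^p+C_T\,\Xi^C\mathcal R$.

*(b) If $\Xi\le R$, then*
$$\|q_T\|_{\mathsf w}^p\le C\sum_N\mathsf w(N)^p\int\big(T^{3p}\Psi^p+e^{-T}\big)|\Delta_Nq_0|^pdx+C_{T,R}\mathcal R .$$

*(c) Let $\chi_\Sigma$ be $\chi$ times a fixed smooth angular cutoff supported in an arc $\Sigma$. If $\Xi\le R$, then*
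$$\sum_NN^{mp}\int\Big(T^{-3p}\inf_{n\in\Sigma}\Phi_T(x,n)^p-1\Big)_+|\chi_\Sigma(D/N)q_0|^pdx\le C\|q_T\|_{(m)}^p+C_{T,R}\mathcal R .$$

*Proof.* **(a)** Take the family with $a_t=\chi$, and $K=2\exp\int_r^t\lambda_\tau d\tau$. The $i$-th derivatives of $a_r$ are bounded by
$$C\Big(K\Big(1+\int_r^t\lambda_\tau^2d\tau\Big)\Big)^i\exp\Big(-c\int_r^t\lambda_\tau^2d\tau\Big).$$
So the family is admissible, with deterministic constants of size $e^{CT}$. Lemma 4.1 and (4.2) give
$$\sup_{[0,T]}\|q\|_{(m)}\le e^{CT}\|q_0\|_{(m)}+C_T\Xi^3\Big(1+\sup_{[0,T]}\|q\|_{(m-1/2)}\Big).$$
We have $\|q\|_{(-1)}\le C\Xi$. Induction in steps of $1/2$ therefore shows that the $p$-th power of the right side in Lemma 4.1 is at most $C_T\Xi^C\mathcal R$. Another application of (4.2), with the weight $\mathsf w$, gives (a).

**(b)** Take $a_T=\chi$, and let $\tilde\chi\in C_c^\infty(\mathbb R^2\setminus0)$ equal $1$ on the support of $\chi$. For dyadic $\ell$ put $b_\ell(x,\xi)=\chi(M_T\xi)\tilde\chi(\ell\xi)e^{-\phi(\xi)}$. Then
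$$a_0(x,D/N)q_0=\sum_\ell b_\ell(x,D/N)\Delta_{N/\ell}q_0 .$$
By Lemma 4.2, at most $CI(x)$ of the $b_\ell$ are nonzero, and $(\ell^m+\ell^{m'})\|\check b_\ell\|_1\le CI^2\Psi$. Hölder's inequality gives
$$\mathsf w(N)^p\big|[a_0(x,D/N)q_0](x)\big|^p\le\sum_\ell\mathsf w(N/\ell)^p\int k_\ell(x,y)\,|\Delta_{N/\ell}q_0(x-y/N)|^pdy,$$
where
$$k_\ell=(CI)^{p-1}(\ell^m+\ell^{m'})^p\|\check b_\ell\|_1^{p-1}|\check b_\ell|,\qquad\sum_\ell\int k_\ell\,dy\le CI^{3p}\Psi^p .$$

On $\{\Xi\le R\}$, only a fixed finite set of $\ell$ occurs. There the kernels are equicontinuous in $x$ and decay rapidly in $y$, uniformly. Hence $\int k_\ell(x+y/N,y)\,dy\to\int k_\ell(x,y)\,dy$ uniformly as $N\to\infty$.

Integrate in $x$, change variables, and sum over $N\ge N(T,R)$. The remaining frequencies contribute at most $C_{T,R}$. Finally, (2.10) gives $I^{3p}\Psi^p\le CT^{3p}\Psi^p+Ce^{-T}$. With Lemma 4.1 this proves (b).

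**(c)** Take $a_0=\chi_\Sigma$. On $\{\Xi\le R\}$ this family is admissible with constants depending on $T,R$. Put $b_\ell=a_T\,\tilde\chi(\cdot/\ell)$. Then
$$\chi_\Sigma(D/N)q_0(x)=\sum_\ell[b_\ell(x,D/N)\Delta_{\ell N}q_T](X_T(x))-E_N(x).$$
Lemma 4.2 gives $\ell^{-m}\|\check b_\ell\|_1\le CI^2/\inf_\Sigma\Phi_T$. Multiply the identity by $N^mI^{-3}\inf_\Sigma\Phi_T$ and argue as in (b), in the variable $X_T(x)$. This gives (c) with the weight $I^{-3p}\inf_\Sigma\Phi_T^p$. By (2.10), $I\le CT$ wherever $\inf_\Sigma\Phi_T\ge1$, and (c) follows. ∎

## 5. Moments of the amplification factor

In this section we assume (H), and $v$ solves the frame equation (2.11), so that $L_t=\nabla v(t,0)$. The pair $(v(t),\xi_t/|\xi_t|)$ is Markov, and $\Phi_t$ is a multiplicative functional of it. For $m\ge0$ define
$$\Lambda(m,p)=\sup_R\ \limsup_{j\to\infty}\frac1j\log\sup_{V_0\le R,\ |n|=1}\mathbb E\,\Phi_j^p .\tag{5.1}$$

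### 5.1. The growth rate

**Lemma 5.1.** *The function $\Lambda(\cdot,p)$ has a unique zero $\hat m_p$. It is negative before this zero and positive after it. Moreover, $\hat m_p>m_*$, and $\hat m_p\to m_*$ as $p\to\infty$.*

*Proof.* Let $\bar v=\lambda_*(\sin x_1\cos x_2,-\cos x_1\sin x_2)$, so that $\nabla\bar v(0)=\operatorname{diag}(\lambda_*,-\lambda_*)$. Start from $v_0=\bar v$ and $n=(0,1)$. On the event of Lemma 3.5, with $\delta$ small, the direction of $\xi_t$ stays within $C\delta$ of $n$. Hence
$$\Lambda(m,p)\ge p\big[(m-m_*)\lambda_*-C(1+m)\delta\big]-C_\delta .$$
So $\Lambda>0$ for fixed $p$ and large $m$, and also for fixed $m>m_*$ and large $p$. By this bound, (2.10) and Hölder's inequality, $\Lambda$ is finite and convex in $m$. It is negative for $m<m_*$. It remains to prove that $\Lambda(m_*,p)<0$.

For $m=m_*$, (2.9) gives $\Phi_t\le\exp\big(-c\int_0^t(\lambda_r-\lambda_*)^2dr\big)\le1$. By (3.5), $\mathbb EV_T\le\varrho V_0+C_2$ for all integers $T\ge1$. By relaxation, there are $T$ and $c_1>0$ such that $\mathbb E\Phi_T^p\le1-c_1$ whenever $V_0\le2C_2/(1-\varrho)$. With $\kappa=c_1/(2C_2)$, we obtain for some $c_2>0$ and all initial states
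$$\mathbb E\big[\Phi_T^p(1+\kappa V_T)\big]\le(1-c_2)(1+\kappa V_0).$$
Iteration gives the claim. ∎

We need two more tools. First, by (2.10) and (3.5), for every large $k$ there is $R$ such that
$$\mathbb E[\Phi_1^pV_1^k]\le e^{-2}V_0^k\qquad\text{if }V_0>R.\tag{5.2}$$
Put $\mathsf a_j=\sup_{V_0\le R,\,n}\mathbb E[\Phi_j^p;V_j\le R]$. Splitting at the first and last visits to $\{V\le R\}$ gives, for every initial state,
$$\mathbb E[\Phi_j^pV_j^k]\le CV_0^k\sum_{l\le j}\mathsf a_l\,e^{-(j-l)}.\tag{5.3}$$

Second, let $\xi',\Phi'$ correspond to another traceless matrix path $L'$ with $|L'-L|\le1$. Let $\theta_t$ be the angle from $\xi_t$ to $\xi'_t$. The angular velocity of a direction $n$ is $-L^Tn\cdot n^\perp$. Its derivative with respect to the angle is $-2\frac d{dt}\log|\xi|$, and its second derivative is $O(|A|)$. Hence
$$\Big|\frac d{dt}(|\xi|^2\theta)\Big|\le C|\xi|^2\big(|A|\theta^2+|L'-L|\big),\qquad\Big|\frac d{dt}\log\frac{\Phi'}\Phi\Big|\le C(1+|A|^2)\big(|\theta|+|L'-L|\big).\tag{5.4}$$

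### 5.2. The subcritical case

**Proposition 5.2.** *Let $-1\le m<\hat m_p$. For every large $k$ and all integers $T\ge1$,*
$$\mathbb E\Big[\sup_n\Phi_T(n)^p\,V_T^k\Big]\le Ce^{-cT}V_0^k .$$

*Proof.* For $|m|\le1$ we have $\Phi_T\le e^{-cT}$, and (3.5) suffices. Let $m>1$. For fixed $n$ the estimate follows from (5.3), so we must bring the supremum inside the expectation.

Let $\eta=\nu/(2\alpha)$. For a given path and a given $n$, choose an integer $i\in[0,T]$ minimizing $e^{\eta i}\Phi_i$. Then $\Phi_i\le e^{-\eta i}$. By (2.10), $\Phi_t/\Phi_i\ge ce^{-\eta(t-i)}$ for real $t\in[i,T]$. Consequently,
$$|\xi_i|^2/|\xi_t|^2\le C\exp\Big(-c\int_i^t(1+|A_r|^2)\,dr\Big).$$

Apply (5.4) with $L'=L$. If $|\theta_i|$ is below a deterministic constant, then $|\xi_t|^2|\theta_t|\le2|\xi_i|^2|\theta_i|$ on $[i,T]$. The two amplification factors over $[i,T]$ are then comparable.

Let $\Phi_{i,T}(n')$ be the factor started at time $i$ in direction $n'$. We have shown that
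$$\sup_n\Phi_T(n)^p\le C\sum_{i=0}^Te^{-p\eta i}\int_{\mathbb S^1}\Phi_{i,T}(n')^p\,dn'.$$
The Markov property, (5.3) and the bound $\mathbb EV_i^k\le CV_0^k$ finish the proof. ∎

### 5.3. The supercritical case

Let $\mathcal B$ be the open unit ball of $H^3$.

**Proposition 5.3.** *Let $m>\hat m_p$. There are $c,\rho_1>0$ and arbitrarily large integers $T$ such that, for every $v_0\in\mathcal B$ and every arc $\Sigma$ of length at most $\rho_1$,*
$$\mathbb E\Big[\inf_{n\in\Sigma}\Phi_T(n)^p;\ v_T\in\mathcal B\Big]\ge e^{cT}.$$

*Proof.* Write $\Lambda=\Lambda(m,p)>0$, and fix $k,R$ as in (5.2). By (5.3), $\limsup j^{-1}\log\mathsf a_j=\Lambda$. Choose $0<b\le c_0/20$ such that $d_t\ge mb(1+|A_t|^2)$. Put $\eta=mb/2$, and fix $\Lambda'$ with $\max\{0,\Lambda-\eta/3\}<\Lambda'<\Lambda$.

**Step I. Regular histories carry the growth.** Let $\tau$ be the first integer $j\ge1$ such that
$$\sum_{i<j}Z_i^2>K_1(K+j),\qquad\text{or}\qquad\Phi_j<e^{-K-\eta i}\Phi_i\ \text{ for some integer }0\le i<j.$$
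Let $\tau'\ge\tau$ be the next integer time at which $V\le R$. By (5.2), for $V_0\le R$,
$$\mathbb E[\Phi_{\tau'}^pe^{-\Lambda'\tau'};\tau'<\infty]\le\mathbb E[\Phi_\tau^pe^{-\Lambda'\tau}V_\tau^k;\tau<\infty].$$

The first alternative holds at time $j$ with probability at most $C^je^{-cK_1(K+j)}$. By (2.10) and the Cauchy–Schwarz inequality, it contributes at most $Ce^{-K}$ once $K_1$ is large. By (5.3), the second alternative contributes at most
$$\sum_{i<j}e^{-pK-p\eta i-\Lambda'j}\,\mathbb E[\Phi_i^pV_j^k]\le Ce^{-pK}\sum_{i<j}e^{(\Lambda+\eta/3-p\eta)i-\Lambda'j}\le Ce^{-K}.$$
Fix $K$ so that the total is at most $1/2$.

Put $\mathsf b_j=\sup_{V_0\le R,\,n}\mathbb E[\Phi_j^p;V_j\le R,\tau>j]$. The strong Markov property at $\tau'$ gives
$$\max_{j\le l}\mathsf a_je^{-\Lambda'j}\le2\max_{j\le l}\mathsf b_je^{-\Lambda'j}.$$
The left side is unbounded in $l$. So for arbitrarily large $j$ there is an initial state $(v^*,n^*)$, with $V(v^*)\le R$, for which
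$$\mathbb E[\Phi_j^p;\ V_j\le R,\ \tau>j]\ge e^{\Lambda'j}.\tag{5.5}$$
The constants below do not depend on $j$ or on $(v^*,n^*)$.

**Step II. Nearby states have the same growth.** Let $v$ start from $v^*$. Let $v'$ start from a field with $V\le R+1$ that is within $\rho$ of $v^*$ in $H^2$. Drive $v'$ with the same noise and the feedback of Lemma 3.6. Switch the feedback off when $e_2(t)$ reaches $\rho e^{-c_0t/2}$.

For given $J,\gamma$ and small $\rho$, the feedback has $H^6$ norm at most $1$, and its total Cameron–Martin norm is at most $1$. So both solutions obey (3.6) on $[i,i+1]$ with
$$U_i=C\Big(R+\sum_{l\le i}\varrho^{i-l}Z_l\Big).$$
On $\{\tau>j\}$ we have $\sum_{i<l}U_i^2\le C(1+l)$ for all $l\le j$. Choose $\kappa$ in Lemma 3.6 small, and then $\rho$ small. Then $e_2(t)\le C\rho^2e^{-c_0t/2}$ on $[0,j]$, and the feedback is not switched off.

On this event the $H^3$ norms grow at most polynomially in $t$. Interpolation therefore gives, with $\rho'=\rho^{1/4}$,
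$$|L'_t-L_t|\le C\rho'e^{-2bt}\qquad(0\le t\le j).$$
On the same event, (2.10) gives $\Phi_t/\Phi_r\ge ce^{-\eta r}$ for real $r\le t\le j$. Hence
$$|\xi_r|^2/|\xi_t|^2\le Ce^{br}\exp\Big(-2b\int_r^t(1+|A|^2)\Big).$$

Start $\xi'$ at any unit vector $n'$ with $|n'-n^*|\le\rho$. As long as $\theta_r^2\le\rho'e^{-2br}$, (5.4) gives
$$|\theta_t|\le C\rho'\Big(e^{-2bt}+\int_0^t(1+|A_r|)\,e^{-br}e^{-2b\int_r^t(1+|A|^2)}dr\Big)\le C\rho'e^{-bt}.$$
For small $\rho$, this bound therefore holds on all of $[0,j]$. Since $|A_t|$ grows at most polynomially, the second inequality of (5.4) gives $\Phi'_j(n')\ge\Phi_j/2$.

Define the path functional
$$F=\inf_{|n'-n^*|\le\rho}\Phi_j(n')^p\ \mathbf 1\big\{\|v_j\|_{H^{2+\epsilon}}\le C,\ \|v_j\|_{H^3}\le j^C\big\}.$$
By (5.5), $\mathbb EF(v')\ge2^{-p}e^{\Lambda'j}$ for large $j$. Also $F\le e^{Cj}$.

Let $\mathcal D$ be the Girsanov density that removes the feedback. The martingale in its exponent has quadratic variation at most $1$, so $\mathbb P(\mathcal D<e^{-j^{2/3}})\le Ce^{-j^{4/3}/4}$. For the solution without feedback and large $j$, we conclude that
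$$\mathbb EF=\mathbb E[\mathcal DF(v')]\ge e^{\Lambda'j/2}.\tag{5.6}$$

**Step III. Reaching these states.** Cover $\{V\le R\}$ by finitely many $H^2$ balls of radius $\rho/2$, centred at trigonometric polynomials with $V\le R$. Let $v^\sharp$ be the centre of a ball containing $v^*$.

Starting from $v_0\in\mathcal B$, first relax to a small neighbourhood of zero. Then use Lemma 3.5 to follow two paths,$$\bar v(t)=6\varphi\,t(1-t)(-\sin x_2,\sin x_1)\qquad\text{and then}\qquad\bar v(t)=tv^\sharp,\qquad0\le t\le1 .$$
The first path rotates $\xi$ through the angle $\varphi$. The second acts on $\xi$ by a fixed invertible matrix. After the relaxation, choose $\varphi$ from a fixed fine finite set so that the midpoint of $\Sigma$ ends within $\rho/2$ of $n^*$.

Only finitely many paths occur. So there are a fixed integer $T_1$ and an event of probability at least $c$ on which the following hold:

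- the field $v_{T_1}$ satisfies the hypotheses of Step II;
- $\Phi_{T_1}\ge c$ for all directions, and $\|M_{T_1}\|\le C$.

If $\rho_1$ is small, every direction of $\Sigma$ then ends within $\rho$ of $n^*$.

**Step IV. Return to $\mathcal B$.** Start from a field satisfying the two bounds in the definition of $F$. Suppose the next $\lceil C\log j\rceil$ variables $Z_i$ are below a small fixed constant. This has probability at least $j^{-C}$. By (3.4), the solution then stays bounded in $H^{2+\epsilon}\subset C^1$ and ends in $\mathcal B$. The amplification over this period is at least $j^{-C}$ in every direction.

Combine Step III, (5.6) and Step IV by the Markov property. This proves the proposition with $T=T_1+j+\lceil C\log j\rceil$. ∎

Propositions 5.2 and 5.3, together with (2.10), show that the number in (2.12) is
$$m_p=\hat m_p .\tag{5.7}$$

## 6. Proofs of the main results

For each fixed $x$, the results of Section 5 apply to $\Phi_T(x,\cdot)$ jointly with $V_T$ and the event $\{v_T\in\mathcal B\}$. This follows from (2.11), because $V$ and $\mathcal B$ are translation invariant.

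### 6.1. Proof of Theorem 2.1

Existence was proved in Section 3.2. Let $\mu$ be an invariant measure.

**Step I. Finite moments.** We show that $\int\|q\|_{(m)}^pV^kd\mu<\infty$ for all $k$ and all $m<m_p$. For $m\le-1$ this follows from (3.7). Assume it for some $m'\ge-1$, and let $m'<m\le m'+1/2$ with $m<m_p$.

Let $C_3$ be the constant in the factor $e^{CT}$ of Proposition 4.3(a). We make four choices, in this order.

1. Take $k$ so large that $e^{C_3}\varrho^k<1$ and Proposition 5.2 applies to $m$ and $m'$.
2. Take $T$ so large that $e^{C_3T}\varrho^{kT}\le\frac14$ and, with $C$ from Proposition 4.3(b),
$$C\,\mathbb E\big[(T^{3p}\Psi(x)^p+e^{-T})V_T^k\big]\le\tfrac14V_0^k\qquad\text{for all }x\text{ and }v_0 .$$
3. By (3.5), take $R_1$ such that $e^{C_3T}\mathbb EV_T^k\le\frac12V_0^k$ when $V_0>R_1$.
4. Take $R$ such that $e^{C_3T}\mathbb E[V_T^k;\Xi>R]\le\frac14$ when $V_0\le R_1$.

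Use Proposition 4.3(b) when $V_0\le R_1$ and $\Xi\le R$, and (a) otherwise. This gives
$$\mathbb E\big[\|q_T\|_{\mathsf w}^pV_T^k\big]\le\tfrac12\|q_0\|_{\mathsf w}^pV_0^k+CV_0^C\big(1+\|q_0\|_{(m')}^p\big).$$
For finite $N_0$, all terms are $\mu$-integrable by the induction hypothesis. Invariance then bounds $\int\|q\|_{\mathsf w}^pV^kd\mu$ independently of $N_0$. Letting $N_0\to\infty$ completes the induction.

**Step II. Infinite moments.** Let $m>m_p$, and suppose that $\int\|q\|_{(m)}^pd\mu<\infty$. Write $\chi$ as a finite sum of cutoffs $\chi_\Sigma$ with arcs of length at most $\rho_1$. Take $T$ from Proposition 5.3. Then take $R$ so large that $e^{pC_mT}\mathbb P(\Xi>R)\le1$ for all $v_0\in\mathcal B$.

Take the expectation of Proposition 4.3(c) on $\{\Xi\le R,\ v_T\in\mathcal B\}$ and sum over the arcs. For $v_0\in\mathcal B$ with $\|q_0\|_{(m)}<\infty$, we obtain
$$\mathbb E\big[\|q_T\|_{(m)}^p;\,v_T\in\mathcal B\big]\ge c\,(T^{-3p}e^{cT}-2)\|q_0\|_{(m)}^p-C_{T,R}\big(1+\|q_0\|_{(m-1/2)}^p\big).$$
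Fix $T$ so large that the first coefficient is at least $3$. Interpolating the last norm between $\|q_0\|_{(m)}$ and the bounded quantity $\|q_0\|_{(-1)}$, we find a constant $C_4$ such that
$$\mathbb E\big[\|q_T\|_{(m)}^p;\,v_T\in\mathcal B\big]\ge2\|q_0\|_{(m)}^p-C_4 .$$

The function $H(v)=\mathbf 1_{\mathcal B}(v)\,(\|q\|_{(m)}^p-C_4)_+$ therefore satisfies $\mathbb EH(v_T)\ge2H(v_0)$ for $\mu$-almost every $v_0$. Since $H$ is integrable and $\mu$ is invariant, $\int H\,d\mu=0$.

However, $\{H>0\}$ is open in $H^3$, by lower semicontinuity. It is nonempty: since $m>0$, it contains any single Fourier mode of $H^3$ norm $1/2$ and sufficiently high frequency. So $\mu(H>0)>0$ by Section 3.3, a contradiction.

The formula for the upper limit is the root test for the series $\sum_NN^{sp}\int\|\Delta_Nv\|_p^p\,d\mu$. ∎

### 6.2. Proof of Theorem 2.2

The bounds and the limit follow from Lemma 5.1 and (5.7). They show that $\zeta_p/p$ is not constant. By Hölder's inequality, $\log\int\|\Delta_Nv\|_p^p\,d\mu$ is convex in $p$. An upper limit of convex functions is convex, so $\zeta_p$ is concave. ∎

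### 6.3. Proof of Proposition 2.3

By uniqueness and symmetry, $v=(U(t,x_2),0)$ with $U$ even. Put $w=\partial_2U$, which is odd. Then
$$d(U-\alpha\,\partial_2w)=\partial_2(\nu w+2\beta w^3)\,dt+\cos x_2\,dB .$$
The cubic term vanishes at $x_2=0$. Evaluating there gives
$$B(t)=U(t,0)-\alpha\,\partial_2w(t,0)-\nu\int_0^t\partial_2w(r,0)\,dr .$$

Let $I_1=\int_0^T\|w\|_4^4\,dt$ and $I_2=\int_0^T\|v\|_{H^3}^2dt$. We use the one-dimensional inequalities $\|U\|_\infty\le C\|\partial_2w\|_\infty\le C\|w\|_4^{2/7}\|\partial_2^2w\|_2^{5/7}$. With Hölder's inequality in time, they give
$$\Big|\int_0^TB\,dt\Big|^{7/3}\le C_T\,I_1^{1/6}I_2^{5/6}\le C_T(I_1+I_2).$$

By Itô's formula and (2.4),
$$d(\Upsilon v,v)+\big(2\nu\|\nabla v\|_2^2+\beta\|A\|_4^4\big)dt=C\,dt+2(v,dW).$$
The martingale has quadratic variation at most $C\int\|\nabla v\|_2^2dt$. The exponential supermartingale inequality therefore gives $\mathbb Ee^{c'I_1}<\infty$ for small $c'>0$.

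If $\mathbb Ee^{cI_2}$ were finite for some $c>0$, the Cauchy–Schwarz inequality would give
$$\mathbb E\exp\Big(c''\Big|\int_0^TB\,dt\Big|^{7/3}\Big)<\infty$$
for some $c''>0$. This is impossible for a nondegenerate Gaussian variable, since $7/3>2$. ∎

## References

[1] J. Bedrossian, A. Blumenthal and S. Punshon-Smith, The Batchelor spectrum of passive scalar turbulence in stochastic fluid mechanics at fixed Reynolds number, *Comm. Pure Appl. Math.* **75** (2022).

[2] D. Bernard, Influence of friction on the direct cascade of the 2d forced turbulence, *Europhys. Lett.* **50** (2000).

[3] G. Boffetta, A. Celani, S. Musacchio and M. Vergassola, Intermittency in two-dimensional Ekman–Navier–Stokes turbulence, *Phys. Rev. E* **66** (2002).

[4] A.V. Busuioc, The regularity of bidimensional solutions of the third grade fluids equations, *Math. Comput. Modelling* **35** (2002), 733–742.

[5] A.V. Busuioc and D. Iftimie, Global existence and uniqueness of solutions for the equations of third grade fluids, *Int. J. Non-Linear Mech.* **39** (2004), 1–12.

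[6] M. Chertkov, On how a joint interaction of two innocent partners (smooth advection and linear damping) produces a strong intermittency, *Phys. Fluids* **10** (1998).

[7] F. Cipriano, P. Didier and S. Guerra, Well-posedness of stochastic third grade fluid equation, *J. Differential Equations* **285** (2021), 496–535.

[8] R.L. Fosdick and K.R. Rajagopal, Thermodynamics and stability of fluids of third grade, *Proc. Roy. Soc. London Ser. A* (1980), 351–377.

[9] V. Jakšić, V. Nersesyan, C.-A. Pillet and A. Shirikyan, Large deviations and mixing for dissipative PDEs with unbounded random kicks, *Nonlinearity* **31** (2018).

[10] K. Kinra, Large time behaviour for a class of 2D and 3D stochastic non-Newtonian fluids of differential types: Attractors and invariant measures, arXiv:2601.15223.

[11] K. Kinra and F. Cipriano, Global-in-time optimal control of stochastic third-grade fluids with additive noise, arXiv:2506.14145.

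[12] T. Komorowski, S. Peszat and T. Szarek, Passive tracer in a flow corresponding to two-dimensional stochastic Navier–Stokes equations, *Nonlinearity* **26** (2013).

[13] P.-L. Lions and C. Villani, Régularité optimale de racines carrées, *C. R. Acad. Sci. Paris Sér. I* **321** (1995).

[14] B. Maslowski and J. Seidler, On sequentially weakly Feller solutions to SPDE's, *Rend. Lincei Mat. Appl.* **10** (1999).

[15] K. Nam, E. Ott, T.M. Antonsen and P.N. Guzdar, Lagrangian chaos and the effect of drag on the enstrophy cascade in two-dimensional turbulence, *Phys. Rev. Lett.* **84** (2000).

[16] M. Paicu, G. Raugel and A. Rekalo, Regularity of the global attractor and finite-dimensional behavior for the second grade fluid equations, *J. Differential Equations* **252** (2012).

[17] Y. Tahraoui and F. Cipriano, Invariant measures for a class of stochastic third grade fluid equations in 2D and 3D bounded domains, arXiv:2401.04566.

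[18] M. Vishik, Spectrum of small oscillations of an ideal fluid and Lyapunov exponents, *J. Math. Pures Appl.* **75** (1996).
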